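\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{result}{Result}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Under Detailed Balance, Every $N$-States Continuous Maxwell Demon Has a Two-State Twin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous Maxwell demon (CMD) observes a system at regular intervals and extracts work when it first sees a change of state. Raux and Ritort extended it from two states to Markov networks of $N$ states. We ask what the additional states can improve. Under detailed balance, we prove that every $N$-state demon has exactly the same average work $W$ and information content $I$ as some two-state demon. At a given work, the highest efficiency $W/I$ is attained only by two states with uncorrelated measurements. Additional states do shorten the cycle. We find the exact optimal efficiency for every value of the work and every budget of at least three measurements per cycle on average, and show that chains of weakly coupled dimers approach it. Without detailed balance, we prove that $I-W>1$ in units of $k_BT$, and that the infimum of $I-W$ is $1+(1+o(1))We^{-W}$ at large work, as it is for two states.
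\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Maxwell demon, Information-to-Work Conversion, Optimal Networks}

\section{Introduction}

Maxwell's demon turns knowledge about thermal fluctuations into work. In Szilard's version \cite{Szilard}, it locates a particle in a compartment of probability $P$ and recovers the work $-k_BT\log P$ from an isothermal expansion. Landauer \cite{Landauer} and Bennett \cite{Bennett} explained that the gain is lost when the demon's memory is erased. For an ideal Szilard engine the two amounts are equal on average, and with two compartments neither exceeds $k_BT\log2$.

The continuous Maxwell demon (CMD) of Ribezzi-Crivellari and Ritort \cite{RR1,RR2} repeats its measurement until the outcome changes, and acts only then. With two states (2-CMD), its average work $W$ can be arbitrarily large, but the information content $I$ of its record is larger still. The efficiency $\eta=W/I$ is best for uncorrelated measurements and tends to one when one state becomes rare. Garrahan and Ritort \cite{GR} studied two-state protocols that interpolate between the two engines. Raux and Ritort \cite{Raux} computed $W$ and $I$ for networks of $N$ states obeying detailed balance ($N$-CMD) and proved that $I>W$. They found that the topology affects the efficiency, and concluded from the rare-event limit that the 2-CMD is not surpassed. In that limit, however, the work and the cycle length are both infinite. It does not tell us which network is best when a finite work is wanted, or when the number of measurements is limited.

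Here, we solve this design problem. Under detailed balance, we show that the set of possible pairs $(W,I)$ does not grow beyond that of $N=2$ (Result~\ref{res:twin}). We then add a budget of three or more measurements per cycle and obtain the exact optimal efficiency over all $N$, all networks and all measurement intervals (Results~\ref{res:time} and~\ref{res:opt}). For networks without detailed balance, we prove a lower bound on $I-W$ and determine its optimal behavior at large work (Results~\ref{res:driven} and~\ref{res:large}).

The closest tools come from the thermodynamics of relaxation. Under detailed balance, the inequality of Shiraishi and Saito \cite{SS} already implies $I-W>1$, as we note below, but this bound does not involve the work. Without detailed balance, Gretsky \cite{Gretsky} bounded the squared population gain of a state by the loss of relative entropy. The demon requires a bound that is linear in the probability of leaving the initial state, and we derive one.

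The paper is organized as follows. Section~2 recalls the model and describes the two-state curve. Section~3 solves the optimization under detailed balance, and Section~4 treats driven networks. Section~5 discusses particular cases, and Section~6 lists what remains open.

\section{General Setting}

We set $k_BT=1$. The system has $N\ge2$ states and an irreducible rate matrix $K$, where $K_{ji}$ is the constant rate from $i$ to $j$. Its stationary probabilities are $P_i$. Measurements are separated by a time $\tau\in(0,\infty]$, and
\begin{equation}
p_{ij}=p_\tau(j\vert i)=(e^{\tau K})_{ji}>0,\qquad a_i=p_{ii},\qquad b_i=1-a_i .
\end{equation}
The value $\tau=\infty$ stands for uncorrelated measurements, $p_{ij}=P_j$. We also need the probability that the previous outcome was $i$, given that the present one is $j$:
\begin{equation}
y_{ij}=\frac{P_i\,p_{ij}}{P_j},\qquad \sum_{i(\ne j)}y_{ij}=b_j .
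\label{eq:y}
\end{equation}
Detailed balance, $K_{ji}P_i=K_{ij}P_j$, gives $y_{ij}=p_{ji}$. It is not assumed in this section.

\subsection{Work, Information Content and Cycle Length}

Following \cite{Raux}, a cycle consists of $n\ge1$ outcomes equal to $i$ followed by one outcome $j\ne i$. It has probability $P_ia_i^{n-1}p_{ij}$ and yields the work $-\log P_j$. We write $\av{\cdot}$ for the average over cycles, in which the pair $(i,j)$ has weight $P_ip_{ij}/b_i$, and $\av{\cdot}_i$ for the average at fixed $i$. Inside averages, $a,b,p,y$ stand for $a_i,b_i,p_{ij},y_{ij}$.

Two functions on $(0,1]$ will appear throughout:
\begin{equation}
g(z)=\frac{-\log z}{1-z}=\int_0^1\frac{dt}{t+(1-t)z},\qquad f(z)=z\,g(z)=g(z)+\log z .
\end{equation}
The integral shows that $g$ is decreasing and convex, and that $f$ is increasing and concave, with $f(1)=g(1)=1$ and $f'(1)=-g'(1)=1/2$. Therefore,
\begin{equation}
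g(z)\ge1+\frac{1-z}{2},\qquad -z\,g'(z)=\frac{1-f(z)}{1-z}\ge\frac12 .
\label{eq:gbounds}
\end{equation}

The information content is the entropy of the distribution of cycles. Since $\av{n}_i=1/b_i$, the average work, information content and number of repetitions are
\begin{equation}
W=\av{-\log P_j},\qquad I=\av{-\log P_i+f(a)-\log p},\qquad \bar n=\av{1/b}.
\label{eq:WIn}
\end{equation}
A cycle contains $\bar n+1$ measurements on average, and the cycle time of \cite{Raux} is $\tau(\bar n+1)$. We call $\Delta=I-W$ the dissipation, so that $\eta=W/(W+\Delta)$. It reads
\begin{equation}
\Delta=\av{f(a)-\log y}=\sum_i\frac{P_iS_i}{b_i},\qquad
S_i=-\sum_jp_{ij}\log y_{ij}=-\log P_i-\sum_jp_{ij}\log\frac{p_{ij}}{P_j}.
\label{eq:Delta}
\end{equation}
Thus $S_i$ is the loss of relative entropy during a relaxation of duration $\tau$ that starts in $i$. In particular, $S_i\le-\log P_i$.

Stationarity implies, for any function $\phi$ of the state,
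\begin{equation}
\av{b\,(\phi_j-\phi_i)}=\sum_{i,j}P_ip_{ij}(\phi_j-\phi_i)=0 .
\label{eq:balance}
\end{equation}
By Equation~\eqref{eq:y}, $y_{ij}\le b_j$ for $i\ne j$. Choosing $\phi_i=\psi(b_i)$, we obtain
\begin{equation}
\av{b\,\psi(b)}\ge\av{b\,\psi(y)}\qquad\text{for every nondecreasing }\psi .
\label{eq:transfer}
\end{equation}
This inequality relates the cycles that leave a state to those that end in it.

\subsection{The Two-State Curve}

Consider two states with probabilities $q$ and $1-q$ and relaxation rate $R$, and let $\theta=1-e^{-R\tau}$. Then $b_i=\theta(1-P_i)$ and $y_{ij}=\theta P_i$ for $j\neq i$. As found in \cite{RR1}, the work does not depend on $\theta$. The dissipation is
\begin{equation}
\Delta=\sum_iP_i\left[f\bigl(1-\theta(1-P_i)\bigr)-\log(\theta P_i)\right].
\label{eq:two}
\end{equation}
It is continuous and strictly decreasing in $\theta\in(0,1]$, and it diverges as $\theta\to0$. At $\theta=1$, the quantities $W$, $\Delta$ and $\bar n$ equal, respectively,
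\begin{equation}
\begin{gathered}
w(q)=-q\log(1-q)-(1-q)\log q,\\
D(q)=f(q)+f(1-q),\qquad m(q)=\frac{q}{1-q}+\frac{1-q}{q}.
\end{gathered}
\label{eq:curve}
\end{equation}

We need to know that this curve lies above its tangents. Put $v=1-2q$ and $u=v^2$. Expanding in $v$ gives
\begin{equation}
w=\log2+\sum_{k\ge1}w_ku^k,\qquad w_k=\frac1{2k-1}+\frac1{2k},\qquad m=2+4\sum_{k\ge1}u^k .
\end{equation}
Moreover, $m\log2-D$ is twice the even part of $\frac{1+v}{1-v}\log(1+v)$. Hence
\begin{equation}
D=2\log2-\sum_{k\ge1}D_ku^k,\qquad
D_k=4\left(\sum_{l=1}^{2k-1}\frac{(-1)^{l-1}}{l}-\log2\right)-\frac1k=2\int_0^1t^{2k-1}\frac{1-t}{1+t}\,dt .
\end{equation}
As $q$ decreases from $1/2$ to $0$, it follows that $w$ increases from $\log2$ to $\infty$, $m$ increases from $2$ to $\infty$, and $D$ decreases from $2\log2$ to $1$.

The ratio $D_{k+1}/D_k$ is the mean of $t^2$ under the weight $t^{2k-1}(1-t)/(1+t)$. Removing the decreasing factor $1/(1+t)$ can only increase this mean, so
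\begin{equation}
\frac{D_{k+1}}{D_k}\le\frac{2k(2k+1)}{(2k+2)(2k+3)}<\frac{2k-1}{2k+1}\le\frac{w_{k+1}}{w_k}.
\end{equation}
The middle inequality reduces to $8k^2>6$. Both $D_k$ and $D_k/w_k$ are therefore strictly decreasing.

We now use the classical argument for quotients of power series \cite{BK}. Fix $q\in(0,1/2]$, put $u_0=(1-2q)^2$, and choose $\lambda$ so that the derivative
\[
\frac{d}{du}(D+\lambda w)=\sum_{k\ge1}k(\lambda w_k-D_k)u^{k-1}
\]
vanishes at $u_0$. Then $\lambda$ is a weighted mean of the ratios $D_k/w_k$, and the coefficients are nonpositive below some index $k_0$ and positive from $k_0$ on. Divided by $u^{k_0-1}$, the series is increasing in $u$. It is thus negative for $0<u<u_0$ and positive for $u>u_0$. (If $u_0=0$, no coefficient is negative.) The same argument applies to $D+\mu m$, with $w_k$ replaced by $4$. Since $D_1=3-4\log2$, we have found multipliers such that, for all $z\in(0,1)$,
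\begin{align}
D(z)+\lambda w(z)&\ge D(q)+\lambda w(q), & 0&<\lambda\le 2D_1/3<1,\label{eq:tanW}\\
D(z)+\mu m(z)&\ge D(q)+\mu m(q), & 0&<\mu\le D_1/4<1/4.\label{eq:tann}
\end{align}

\textbf{Remark:} Every $N$-CMD has $W\ge\log2$. This is clear if no $P_i$ exceeds $1/2$. If $P_1>1/2$, the cycles that start in state $1$ yield at least $-\log(1-P_1)$ and the others at least $-\log P_1$, so $W\ge w(P_1)\ge\log2$. Consequently, there is always a unique $q_W\in(0,1/2]$ with $w(q_W)=W$.

\section{Optimal Efficiency under Detailed Balance}

In this section, $K$ satisfies detailed balance. Its spectral expansion then writes $p_\tau(i\vert i)$ as a sum of nonincreasing exponentials with nonnegative coefficients. Hence
\[
a_i^2+b_i\av{y}_i=\sum_jp_{ij}p_{ji}=p_{2\tau}(i\vert i)\le a_i .
\]
Together with Jensen's inequality, this gives
\begin{equation}
\av{y}_i\le a_i,\qquad \delta_i\equiv\av{\log(a/y)}_i\ge0 .
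\label{eq:delta}
\end{equation}
In terms of $\delta_i$, Equation~\eqref{eq:Delta} becomes
\begin{equation}
S_i=-\log a_i+b_i\delta_i,\qquad \Delta=\av{g(a)+\delta_i}=\av{f(a)+S_i+a\delta_i}.
\label{eq:Sdelta}
\end{equation}
The inequality $S_i\ge-\log a_i$ is the Shiraishi--Saito bound \cite{SS} for a relaxation from a single state, and it gives $\Delta>1$. To go further, we use that $f$ is increasing and concave, so that $\av{f(y)}_i\le f(a_i)$. Since $g=f-\log$, we get
\begin{equation}
b_i\av{g(y)}_i\le b_i\bigl(g(a_i)+\delta_i\bigr)=S_i .
\label{eq:gS}
\end{equation}

\subsection{Comparison with the Two-State Demon}

We compare each state $i$ with the uncorrelated 2-CMD whose probabilities are $a_i$ and $b_i$. Equation~\eqref{eq:transfer} with $\psi=-g$, followed by Equation~\eqref{eq:gS}, gives
\[
\av{f(b)}=\av{b\,g(b)}\le\av{b\,g(y)}\le\av{S_i}.
\]
Inserting this in Equation~\eqref{eq:Sdelta}, we obtain a bound on the dissipation:
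\begin{equation}
\Delta\ge\av{D(a)+a\delta_i}.
\label{eq:A}
\end{equation}

For the work, we write $-\log P_j=-\log P_i+\log(y/p)$. Equation~\eqref{eq:balance} with $\phi=\log P$ gives $\av{b\log(y/p)}=0$. Using $-\log P_i\ge S_i$, we find
\begin{equation}
\begin{split}
W&=\av{-\log P_i+a\log(y/p)}\\
&\ge\av{-\log a+b\delta_i+a\log a-a\delta_i-a\log p}\\
&=\av{w(a)+(b-a)\delta_i+a\log(b/p)}.
\end{split}
\label{eq:B}
\end{equation}
The term $-a\delta_i$ has the wrong sign, but Equation~\eqref{eq:A} compensates for it. Fix $q\in(0,1/2]$ and take $\lambda$ from Equation~\eqref{eq:tanW}. Adding the two bounds yields
\begin{equation}
\Delta+\lambda W\ge D(q)+\lambda w(q)+\av{\bigl[(1-\lambda)a+\lambda b\bigr]\delta_i}+\lambda\av{a\log(b/p)}.
\label{eq:main}
\end{equation}
The last two terms are nonnegative, because $0<\lambda<1$ and $p_{ij}\le b_i$ for $j\ne i$. The choice $q=q_W$ gives $\Delta\ge D(q_W)$.

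Equality requires $p_{ij}=b_i$ for all $j\ne i$, which forces $N=2$. It also requires $\delta_i=0$, which for two states means $\theta=1$. Finally, Equation~\eqref{eq:two} with $q=q_W$ takes every value in $[D(q_W),\infty)$ exactly once. We have proved the following.

\begin{result}\label{res:twin}
Under detailed balance, for every $N\ge2$ and $\tau\in(0,\infty]$,
\begin{equation}
I-W\ge D(q_W),\qquad\text{that is,}\qquad \eta\le\frac{W}{W+D(q_W)} .
\label{eq:frontier}
\end{equation}
Equality holds if and only if $N=2$ and $\tau=\infty$. Moreover, there is exactly one pair $q\in(0,1/2]$, $R\tau\in(0,\infty]$ for which the 2-CMD has the same $W$ and $I$ as the given $N$-CMD.
\end{result}

We call this 2-CMD the twin of the network. Its existence means that the values of $W$ and $I$ can never reveal the presence of more than two states.

\subsection{Average Cycle Length}

The twin need not have the same cycle length, so $\bar n$ requires its own bound. Fix $q\in(0,1/2]$, take $\mu$ from Equation~\eqref{eq:tann}, and define
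\begin{equation}
h(z)=\begin{cases}\mu/z & \text{if } z\ge2\mu,\\ 1-z/(4\mu) & \text{if } z<2\mu.\end{cases}
\end{equation}
This is the hyperbola $\mu/z$ continued by its tangent. It is convex and decreasing, with $z\,h(z)\le\mu$ and $-z\,h'(z)\le1/2$. By Equation~\eqref{eq:gbounds}, the function $\psi=h-g$ is nondecreasing. By Equation~\eqref{eq:delta} and Jensen's inequality, $\av{h(y)}_i\ge h(a_i)$. Equations~\eqref{eq:transfer} and~\eqref{eq:gS} now give
\[
\mu-\av{f(b)}\ge\av{b\,\psi(b)}\ge\av{b\,\psi(y)}\ge\av{b\,h(a)-S_i}.
\]
We insert this in Equation~\eqref{eq:Sdelta} and use $\bar n-1=\av{a/b}$:
\begin{equation}
\Delta+\mu\bar n\ge\av{D(a)+b\,h(a)+\mu\,a/b}.
\label{eq:C}
\end{equation}

For $a\ge2\mu$, the quantity averaged is $D(a)+\mu m(a)$, which is at least $D(q)+\mu m(q)$ by Equation~\eqref{eq:tann}. For $a<2\mu$, we have $h(a)\ge1/2$ and $a<1/2$. Since $D$ is concave, with $D(0^+)=1$ and $D(1/2)>5/4$, we also have $D(a)\ge1+a/2$. The quantity averaged is then at least
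\[
1+\frac a2+\frac b2=\frac32=2\log2+\frac{D_1}{2}\ge D(1/2)+\mu\,m(1/2)\ge D(q)+\mu m(q).
\]
Averaging over both cases gives $\Delta+\mu\bar n\ge D(q)+\mu m(q)$, and hence the following bound.

\begin{result}\label{res:time}
Let $q\in(0,1/2]$. Under detailed balance, every $N$-CMD with $\bar n\le m(q)$ satisfies $I-W\ge D(q)$, whatever its work.
\end{result}

\subsection{Optimal Networks}
\label{sec:dimers}

We now show that Results~\ref{res:twin} and~\ref{res:time} together are sharp. Place $N=2M$ states on a line and group them into $M$ consecutive pairs, or dimers. The two states of dimer $k$ have probabilities $c_kq$ and $c_k(1-q)$, where the $c_k$ are positive and sum to one. Between neighbors, take $K_{ji}=\kappa/P_i$ inside a dimer and $K_{ji}=\epsilon/P_i$ otherwise. Detailed balance holds.

At fixed $\tau<\infty$, let $\epsilon\to0$ and then $\kappa\to\infty$. The matrix $p$ becomes block diagonal, and each block is that of an uncorrelated 2-CMD. The quantities in Equation~\eqref{eq:WIn} are continuous in $p$ as long as all $b_i$ stay positive. Therefore,
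\begin{equation}
W\to w(q)-\sum_kc_k\log c_k,\qquad \Delta\to D(q),\qquad \bar n\to m(q).
\label{eq:dimers}
\end{equation}
The first measurement identifies the dimer, and this information is converted without loss, as in a Szilard engine. The waiting and the dissipation take place inside the dimer. By adjusting the $c_k$, any work $W\ge w(q)$ is reached with $M=\lceil e^{W-w(q)}\rceil$ dimers.

Given a work $W$ and a budget $\nu\ge2$, let $q_\nu\in(0,1/2]$ solve $m(q_\nu)=\nu$, and take $q=\max(q_W,q_\nu)$. Then $w(q)\le W$ and $m(q)\le\nu$, so the construction applies. One of these two inequalities is an equality, so Result~\ref{res:twin} or Result~\ref{res:time} shows that no smaller dissipation is possible.

\begin{result}\label{res:opt}
Let $W\ge\log2$ and $\nu\ge2$. Under detailed balance, every $N$-CMD with work $W$ and $\bar n\le\nu$ has efficiency at most
\begin{equation}
\eta^*(W,\nu)=\frac{W}{W+D(q)},\qquad q=\max(q_W,q_\nu).
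\end{equation}
There is a sequence of linear networks with $N=2\lceil e^{W-w(q)}\rceil$ states whose work tends to $W$, whose $\bar n$ tends to $m(q)\le\nu$, and whose efficiency tends to $\eta^*(W,\nu)$.
\end{result}

\textbf{Remark:} This number of states is necessary up to a constant factor. Under detailed balance, $p$ has nonnegative eigenvalues, one of which equals $1$. Thus $\av{b/P_j}=\sum_jb_j=N-\operatorname{tr}p\le N-1$. Applying Jensen's inequality to both terms of $W=\av{\log(b/P_j)}+\av{\log(1/b)}$ gives
\begin{equation}
(N-1)\,\bar n\ge e^{W}.
\label{eq:size}
\end{equation}
On the other hand, $m(q)e^{-w(q)}=[q^2+(1-q)^2]\,q^{-q}(1-q)^{-(1-q)}\le2$. The dimer chain therefore has $N\le2+4e^W/m(q)$.

\section{Driven Networks}

We now drop detailed balance. An example is a ring of compartments stirred by a flow that preserves their probabilities. We keep the definitions in Equation~\eqref{eq:WIn} and do not charge the demon for maintaining the flow. Equation~\eqref{eq:delta} is no longer available, so we need another constraint on relaxation in continuous time.

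\subsection{Relaxation from a Single State}

Fix the initial state $i$. For $j\ne i$ and for any set $B$ of states not containing $i$, define
\begin{equation}
s_{ij}=\frac{P_i}{P_i+P_j},\qquad \Pi_B=\prod_{j\in B}s_{ij}.
\end{equation}
We claim that the probability vector $\xi_j=p_\tau(j\vert i)$ remains in the polytope
\begin{equation}
\sum_{j\in B}\xi_j\le1-\Pi_B\qquad\text{for all }B\not\ni i .
\label{eq:poly}
\end{equation}
The right-hand side is the probability that $B$ receives when $i$ is equilibrated with each of its states in turn. For equal $P_j$, this protocol appears in the water transport problem of H\"aggstr\"om and Hirscher \cite[Example~3.3]{HH}. Two-level equilibrations also underlie the theory of Markovian thermal processes \cite{LK}. Subset constraints with a different right-hand side describe thermal processes that need not be Markovian \cite{Meroi}.

To prove the claim, we use Nagumo's theorem \cite{Nagumo}: a polytope is invariant under a linear differential equation if, at each of its points, the time derivative of every tight constraint has the allowed sign. The initial vector lies in the polytope, and the master equation preserves normalization and satisfies $\dot\xi_j\ge0$ when $\xi_j=0$. Suppose that Equation~\eqref{eq:poly} is tight for $B$, and put $\zeta_k=P_i\xi_k/P_k$. The constraints for $B\setminus\{j\}$ and $B\cup\{k\}$ give
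\[
\xi_j\ge\Pi_B\,(1/s_{ij}-1)\quad(j\in B),\qquad \xi_k\le\Pi_B\,(1-s_{ik})\quad(k\notin B,\ k\ne i).
\]
Normalization gives $\xi_i\le\Pi_B$. Hence $\zeta\ge\Pi_B$ on $B$ and $\zeta\le\Pi_B$ outside $B$. It follows that
\[
P_i\sum_{j\in B}\dot\xi_j=\sum_{j\in B,\,k\notin B}\bigl(K_{jk}P_k\zeta_k-K_{kj}P_j\zeta_j\bigr)
\le\Pi_B\sum_{j\in B,\,k\notin B}\bigl(K_{jk}P_k-K_{kj}P_j\bigr)=0,
\]
because the net stationary flow into $B$ vanishes. This proves the claim.

The function $1-\Pi_B$ vanishes on the empty set. Adding $j$ to $B$ increases it by $\Pi_B(1-s_{ij})$, which decreases as $B$ grows, so it is increasing and submodular. For such functions, Edmonds' theorem \cite{Edmonds} lists the vertices of the polytope in the coordinates $(\xi_j)_{j\ne i}$. One chooses an ordered list of distinct states $j_1,\dots,j_l$, possibly empty, assigns to them the successive increments, and sets the other coordinates to zero. With $z_0=1$ and $z_k=s_{ij_1}\cdots s_{ij_k}$, a vertex thus has
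\[
\xi_{j_k}=z_{k-1}-z_k,\qquad \zeta_{j_k}=z_k,\qquad \xi_i=z_l .
\]
Consider the convex function
\[
F(\xi)=\sum_j\xi_j\log\zeta_j+\sum_{j\ne i}\xi_j\,g(s_{ij}).
\]
At a vertex, the state $j_k$ contributes
\[
(z_{k-1}-z_k)\log z_k+z_{k-1}\log(z_{k-1}/z_k)=z_{k-1}\log z_{k-1}-z_k\log z_k ,
\]
and the state $i$ contributes $z_l\log z_l$. The sum telescopes to zero. By convexity, $F\le0$ on the whole polytope. At $\xi_j=p_{ij}$ we have $\zeta_j=y_{ij}$, and Equation~\eqref{eq:Delta} gives the following bounds.

\begin{result}\label{res:driven}
For every irreducible rate matrix, with or without detailed balance, and every $\tau\in(0,\infty]$,
\begin{equation}
S_i\ge\sum_{j\ne i}p_{ij}\,g(s_{ij})>1-p_{ii},\qquad
I-W\ge\av{g\!\left(\frac{P_i}{P_i+P_j}\right)}>1 .
\label{eq:driven}
\end{equation}
\end{result}

The quantity $g(s_{ij})$ is the value of $f(a)-\log y$ for an uncorrelated 2-CMD built from the compartments $i$ and $j$ alone. On average, a cycle from $i$ to $j$ therefore costs at least what it would cost if the other compartments were removed.

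\subsection{Large Work Limit}

Result~\ref{res:driven} also applies to the time-reversed network, whose transition probability from $j$ to $i$ is $y_{ij}$. It then reads $-\sum_iy_{ij}\log p_{ij}\ge\sum_{i\ne j}y_{ij}\,g(1-s_{ij})$. We multiply by $P_j$ and sum over $j$. By Equation~\eqref{eq:balance} with $\phi=\log P$, the left-hand side becomes $\av{S_i}$. Writing $s$ for $s_{ij}$, we obtain $\av{S_i}\ge\av{b\,g(1-s)}$. For any fixed $\beta\in(0,1)$, the forward and reversed bounds combine into
\begin{equation}
\Delta=\av{(1-\beta b)\,S_i/b}+\beta\av{S_i}\ge1+\av{G(\beta b)},
\label{eq:G}
\end{equation}
where
\[
G(t)=\inf_{0<s<1}\bigl[(1-t)g(s)+t\,g(1-s)\bigr]-1 .
\]
The function $G$ is concave and nonnegative on $[0,1]$. Put $r=1-s$, use $g(s)\ge1+r/2$ and $g(r)\ge-\log r$, and minimize over $r>0$. This gives $G(t)\ge t\log\frac{1-t}{2t}$. In particular, $G$ is positive for small $t$, and hence on all of $(0,1)$ by concavity.

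We claim that, for all $L$ above a threshold depending only on $\beta$,
\begin{equation}
G(\beta b)\ge\beta^2Le^{-L}\,(1+L+b+\log b)\qquad\text{for all }b\in(0,1].
\label{eq:line}
\end{equation}
Let $b_*=L^3e^{-L}$. For $b\le b_*$, the left-hand side is at least $\beta b\,(L-3\log L-1)$. The right-hand side is at most $\beta^2Lb\,e^{b_*}$, because $1+x\le e^x$, and this is smaller for large $L$. For $b\ge b_*$, concavity gives $G(\beta b)\ge\min\{G(\beta b_*),G(\beta)\}\ge b_*$ for large $L$. The right-hand side is at most $L(L+2)e^{-L}\le b_*$, which proves the claim.

Now take $L=I-1$, which exceeds $W$ by Result~\ref{res:driven}. Since $f(a)\ge a$ and $p\le b$, Equation~\eqref{eq:WIn} gives $\av{b+\log b}\ge-L$. For $W$ above the threshold, Equations~\eqref{eq:G} and~\eqref{eq:line} yield
\[
\Delta-1\ge\beta^2Le^{-L},\qquad L=W+(\Delta-1).
\]
Either $\Delta-1\ge We^{-W}$, or $W<L<W+We^{-W}$. In both cases $\Delta-1\ge(\beta^2-o(1))We^{-W}$ as $W\to\infty$, uniformly over networks, and $\beta$ can be taken arbitrarily close to one. Conversely, the 2-CMD has $w(q)=\log(1/q)+o(1)$ and $D(q)-1\sim q\log(1/q)$ as $q\to0$. The two estimates match.

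\begin{result}\label{res:large}
Over all $N$, all irreducible rate matrices and all $\tau\in(0,\infty]$ that give the work $W$,
\begin{equation}
\inf\,(I-W)=1+\bigl(1+o(1)\bigr)\,We^{-W}\qquad\text{as }W\to\infty .
\end{equation}
\end{result}

Stationary currents thus improve neither the limiting loss of one $k_BT$ per cycle nor its leading correction.

\section{Particular Cases}

\subsection{Equal Compartments}

If $P_i=1/N$, then $W=\log N$ and $s_{ij}=1/2$. Result~\ref{res:driven} gives $\Delta\ge2\log2$, that is,
\begin{equation}
\eta\le\frac{\log N}{\log(4N)},
\end{equation}
with or without detailed balance. For even $N$, the dimer chain of Section~\ref{sec:dimers} with $q=1/2$ and equal $c_k$ approaches this bound, with three measurements per cycle on average. The efficiency can therefore tend to one with equally likely states and short cycles.

As an illustration, $\eta=0.9$ requires $W>9$. By Equation~\eqref{eq:size}, a 2-CMD then needs more than $8000$ measurements per cycle. A dimer chain of $2^{18}$ equal compartments approaches the same efficiency with three.

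\subsection{Uniform Transition Rates}

For equal rates between all pairs of states and $\tau=\infty$, one has $\bar n=N/(N-1)$ and $\Delta=\frac{N}{N-1}\log N$. The efficiency $(N-1)/(2N-1)$ stays below $1/2$ \cite{Raux}. This network is nevertheless the least dissipative one for its cycle length. Indeed, $g(a)=\sum_{k\ge0}b^k/(k+1)$ is a convex function of $1/b$. Under detailed balance, Equation~\eqref{eq:Sdelta} and Jensen's inequality give
\begin{equation}
\Delta\ge\bar n\log\frac{\bar n}{\bar n-1},
\label{eq:short}
\end{equation}
and the uniform network attains equality.

\subsection{Case $N=3$}

For $P=(0.8,0.1,0.1)$ and $\tau=\infty$, we find $W\simeq1.933$, $\Delta\simeq1.404$ and $\eta\simeq0.579$. The twin has $q_W\simeq0.1145$ and a finite value of $R\tau$. Spacing out its measurements lowers its dissipation to $D(q_W)\simeq1.221$ and raises its efficiency to $0.613$, at the same work.

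\textbf{Remark:} We have not used the comparison $W\ge-\sum_iP_i\log P_i$ with the Szilard engine stated in \cite{Raux}, which can fail for correlated measurements. In the linear network with $P=(0.3,0.4,0.3)$ and $\tau\to0$, a cycle ends at a neighbor of its initial state. Then $W\to-0.6\log0.4-0.4\log0.3\simeq1.031$, whereas $-\sum_iP_i\log P_i\simeq1.089$.

\section{Concluding Remarks}

We have determined what additional states offer to a continuous Maxwell demon under detailed balance. They produce no new pair of average work and information content, and at a given work the uncorrelated two-state demon is the only one that attains the optimal efficiency. Their advantage is a shorter cycle. Weakly coupled dimers exchange measurements for states, and they approach the best efficiency for every work and every budget $\nu\ge2$.

Two questions remain open. For driven networks, we have recovered the two-state curve only asymptotically, and we do not know whether Equation~\eqref{eq:frontier} holds for them at every finite work. For budgets $1<\nu<2$, Equation~\eqref{eq:short} is sharp at the values $N/(N-1)$, and we have not determined the optimum between these values.

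\begin{thebibliography}{99}

\bibitem{Szilard} L. Szilard, \"Uber die Entropieverminderung in einem thermodynamischen System bei Eingriffen intelligenter Wesen, \emph{Z. Phys.} \textbf{53}, 840 (1929).

\bibitem{Landauer} R. Landauer, Irreversibility and heat generation in the computing process, \emph{IBM J. Res. Dev.} \textbf{5}, 183 (1961).

\bibitem{Bennett} C. H. Bennett, The thermodynamics of computation: a review, \emph{Int. J. Theor. Phys.} \textbf{21}, 905 (1982).

\bibitem{RR1} M. Ribezzi-Crivellari and F. Ritort, Large work extraction and the Landauer limit in a continuous Maxwell demon, \emph{Nat. Phys.} \textbf{15}, 660 (2019).

\bibitem{RR2} M. Ribezzi-Crivellari and F. Ritort, Work extraction, information-content and the Landauer bound in the continuous Maxwell demon, \emph{J. Stat. Mech.} (2019) 084013.

\bibitem{GR} J. P. Garrahan and F. Ritort, Generalized continuous Maxwell demons, \emph{Phys. Rev. E} \textbf{107}, 034101 (2023).

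\bibitem{Raux} P. Raux and F. Ritort, N-states continuous Maxwell demon, arXiv:2305.05029 (2023).

\bibitem{SS} N. Shiraishi and K. Saito, Information-theoretical bound of the irreversibility in thermal relaxation processes, \emph{Phys. Rev. Lett.} \textbf{123}, 110603 (2019).

\bibitem{Gretsky} D. Gretsky, Returns are free: population gain, relative-entropy loss and first-entry probability in Markov jump processes, arXiv:2612.41518 (2026).

\bibitem{BK} M. Biernacki and J. Krzy\.z, On the monotonity of certain functionals in the theory of analytic functions, \emph{Ann. Univ. Mariae Curie-Sk{\l}odowska A} \textbf{9}, 135 (1955).

\bibitem{HH} O. H\"aggstr\"om and T. Hirscher, Water transport on graphs, arXiv:1504.03978 (2015).

\bibitem{LK} M. Lostaglio and K. Korzekwa, Continuous thermomajorization and a complete set of laws for Markovian thermal processes, arXiv:2111.12130 (2021).

\bibitem{Meroi} F. Meroi, C. Massri, M. Losada, G. Bellomo and G. M. Bosyk, Population capacity and the geometry of thermomajorization, arXiv:2610.35433 (2026).

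\bibitem{Nagumo} M. Nagumo, \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen, \emph{Proc. Phys.-Math. Soc. Japan} \textbf{24}, 551 (1942).

\bibitem{Edmonds} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach (1970), pp. 69--87.

\end{thebibliography}

\end{document}
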